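# The stability threshold of a random matrix model of jammed soft spheres with exponentially many particles

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Laplacian random block matrix model of $N$ soft spheres with applied stress, on random regular graphs of degree $Z$, for $d\to\infty$ with $Z/d\to t>2$. Under compression the fraction of negative modes inside the Marchenko-Pastur stability region is exponentially small in $d$. We compute its exact rate, which does not vanish at the boundary of the region. For $N=e^{\alpha d+o(d)}$, $\alpha>0$, and a graph made of $Z$ random perfect matchings, we find the exact critical compression. It equals the Marchenko-Pastur value if and only if $\alpha\le\alpha_*(t)$, with $\alpha_*$ explicit. For larger $\alpha$ it is strictly smaller, and the lowest mode concentrates on $N^{o(1)}$ spheres.

Physics Subject Headings: Jamming; Random graphs; Random matrix theory; Large deviations.

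## 1 Introduction

A packing of soft spheres under compression needs more than the $2d$ contacts per sphere required by Maxwell counting [1, 2, 3].

In [4] Parisi modeled the Hessian of such a packing by a Laplacian block matrix on a random regular graph, with independent contact directions. For $d\to\infty$ with $t=Z/d$ fixed, its spectral distribution is of Marchenko-Pastur type [4, 5, 6].

In [7] Pernici added a compression of strength $R^2/d$ and showed that it translates this distribution by $-tR^2$. Positivity of the support gives the stability condition
$$R\le R_0(t)=1-\sqrt{2/t}.\tag{1.1}$$
The same boundary is obtained in [8] from a Wishart ansatz. The simulations in [7], on nearly regular graphs in $d=2,3,4$, show negative modes inside the region (1.1), in a proportion that decreases with $d$. The limiting distribution cannot detect a vanishing fraction of modes. It therefore leaves open how many there are, and for which $N$ the matrix is actually stable.

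In [9] the localized low-frequency modes of the unstressed model are studied in $d=3$, and the tails of the local resolvent are related heuristically to the smallest eigenvalue of a Wishart matrix. Simulations of packings show that localized excitations become rare as $d$ grows [10, 11].

For adjacency matrices of Erdős-Rényi graphs with degree of order $\log N$, vertices of atypical degree produce outliers past a sharp threshold [12, 13]. This is the closest rigorous analogue of the transition found here. In our model all degrees are equal, and the defects lie in the contact directions. The general bounds of [14], applied to this model, exclude outliers only for $\log N\ll d^{1/3}$.

In this paper we determine how far the condition (1.1) holds, for regular graphs and $t>2$. We prove matching exponential lower and upper bounds on the fraction of negative modes. We then take $N$ exponential in $d$, as for a sample with a fixed number of particles per side. For graphs made of random matchings we compute the critical compression and the weight of the lowest mode on the defects.

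The lower bound comes from an explicit displacement field. The upper bound on the tree is an inequality version of the cavity recursion of [4, 9]. To pass to finite graphs we use the polynomial method of [15]. We do not compute its $1/N$ correction: we bound it at a much smaller system size, where [14] applies.

Section 2 opens with the model and the results. Subsections 2.1–2.4 contain the estimates for the unstressed matrix. In subsection 2.5 we add the stress, and in subsection 2.6 we study the lowest mode.

## 2 The random block matrix model below the Marchenko-Pastur edge

Fix $t>2$ and integers $Z=Z(d)$ with $Z/d\to t$. For even $N$, the contact graph is the union of $Z$ independent uniform perfect matchings of $N$ vertices. Parallel edges are kept, and $A$ is the adjacency matrix. Each edge $e$ carries an independent uniform unit vector $n_e\in\mathbb R^d$. On displacements $u=(u_i)$, $u_i\in\mathbb R^d$, define
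$$\langle u,Lu\rangle=\sum_{e=\{i,j\}}\big(n_e\cdot(u_i-u_j)\big)^2,\qquad H=\Big(1-\frac cd\Big)L+\frac cd\,(Z-A).\tag{2.1}$$
Identity matrices are omitted throughout. $H$ is the Hessian of [7], and compression corresponds to $c=-R^2$.

Both matrices vanish on the $d$-dimensional space $\mathcal T$ of translations. Let $E(H)$ be the lowest eigenvalue of $H$ on $\mathcal T^\perp$, and call the system *stable* if $E(H)>0$. The diagonal blocks of $L$ are $W_i=\sum_{e\ni i}n_en_e^T$.

For $N\to\infty$ at fixed $d$, the mean spectral distributions of $L$ and $H$ converge to those of the same operators on the $Z$-regular tree. Let $\rho_d$ be the limit for $L$. Let $f_d(R)$ be the mass of $(-\infty,0)$ in the limit for $H$, with $c=-R^2$.

For $\tau>1$ put $x_\pm(\tau)=(\sqrt\tau\pm1)^2$ and
$$J_\tau(x)=\int_x^{x_-(\tau)}\frac{\sqrt{(x_-(\tau)-y)(x_+(\tau)-y)}}{2y}\,dy,\qquad 0<x\le x_-(\tau).$$
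We write $J=J_t$ and $x_-=x_-(t)$. For $\sqrt t\le\theta<t$ define
$$x(\theta)=\frac{(\theta-1)(t-\theta)}{\theta},\qquad w(\theta)=\frac{\theta-2}{\theta-1},\qquad \Lambda(\theta)=w(\theta)x(\theta)=t+2-\theta-\frac{2t}\theta,\tag{2.2}$$
$$I(\theta)=J(x(\theta))=\frac12\Big[t\log t+\frac t\theta-\theta-(t+1)\log\theta+(t-1)\log\frac{\theta-1}{t-\theta}\Big].\tag{2.3}$$
The two expressions in (2.3) agree because both vanish at $\sqrt t$ and have derivative $(\theta^2-t)^2/[2\theta^2(\theta-1)(t-\theta)]$.

The function $x(\theta)$ decreases from $x_-$ to $0$, and $I$ increases from $0$ to $\infty$. The maximum of $\Lambda$ is at $\theta_*=\sqrt{2t}$. It equals the Marchenko-Pastur edge $a_-=(\sqrt t-\sqrt2)^2=tR_0^2$, and $\Lambda$ decreases to $0$ on $[\theta_*,t)$. Set
$$\alpha_*(t)=I(\sqrt{2t})>0 .$$

**Theorem 1.** *Let $0<R<R_0(t)$, and let $\theta_R\in(\theta_*,t)$ solve $\Lambda(\theta_R)=tR^2$. Then*
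$$\lim_{d\to\infty}\frac1d\log f_d(R)=-I(\theta_R).$$

The rate tends to $\alpha_*$ as $R\uparrow R_0$. For $R>R_0$ the fraction $f_d(R)$ has a positive limit [7], so the rate jumps at $R_0$.

By the *joint limit* we mean $d\to\infty$ with $d^{-1}\log N\to\alpha\in(0,\infty)$. We write whp for "with probability tending to one". Define $\theta_\alpha\in[\theta_*,t)$ and $R_c>0$ by
$$I(\theta_\alpha)=\max(\alpha,\alpha_*),\qquad R_c^2=\frac{\Lambda(\theta_\alpha)}t=\Big(1-\frac2{\theta_\alpha}\Big)\Big(1-\frac{\theta_\alpha}t\Big).\tag{2.4}$$
Thus $R_c=R_0$ for $\alpha\le\alpha_*$, and $R_c<R_0$ for $\alpha>\alpha_*$.

**Theorem 2.** *In the joint limit, for every fixed real $c$, $E(H)\to\Lambda(\theta_\alpha)+ct$ in probability. Under compression the system is therefore whp stable if $R<R_c$, and whp unstable if $R>R_c$. If $R_c<R<R_0$, then whp $H$ has $e^{(\alpha-I(\theta_R))d+o(d)}$ negative eigenvalues.*

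For $0<b<x_-$, let $B=\{i:\lambda_{\min}(W_i)\le b\}$. These are the spheres whose contacts give unusually little support in some direction.

**Theorem 3.** *In the joint limit fix $c$, and fix $b\in(0,x_-)$ with $J(b)<\alpha$. Let $u\in\mathcal T^\perp$ be a unit eigenvector for $E(H)$. Then $|B|\le e^{(\alpha-J(b))d+o(d)}$ whp, and in probability*
$$\sum_{i\in B}|u_i|^2\ \to\ \frac{(\theta_\alpha-1)(\theta_\alpha^2-2t)}{(\theta_\alpha-2)(\theta_\alpha^2-t)}.\tag{2.5}$$
*The limit is positive exactly when $\alpha>\alpha_*$. In that case, for every $\epsilon>0$ there is an $r$, independent of $d$, such that whp the vertices within distance $r$ of $B$ carry at least $1-\epsilon$ of $\|u\|^2$.*

Since $J(b)$ can be taken arbitrarily close to $\alpha$, for $\alpha>\alpha_*$ the lowest mode concentrates on $N^{o(1)}$ spheres.

Below, $C$ and $\eta$ denote positive constants independent of $d$ and $N$, and $d$ is large.

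### 2.1 A single sphere

Let $W^{(m)}=\sum_{k=1}^m n_kn_k^T$, with independent uniform unit vectors and $m/d\to\tau>1$. Its mean spectral distribution tends to the Marchenko-Pastur law $\mu_\tau$ on $[x_-(\tau),x_+(\tau)]$ [16]. For $x\le x_-(\tau)$, the transform $G_\tau(x)=\int\mu_\tau(dy)/(y-x)$ is the positive increasing solution of $x=\tau/(1+G)-1/G$. Hence
$$G_t(x(\theta))=\frac1{\theta-1}=1-w(\theta).\tag{2.6}$$

**Lemma 1.** *Let $0<x<x_-(\tau)$.*

*(a) $d^{-1}\log\Pr(\lambda_{\min}(W^{(m)})\le x)\to-J_\tau(x)$.*

*(b) Let $n$ be a further independent uniform unit vector, and let $\epsilon>0$. With probability at least $1-e^{-\eta d}$ one has $W^{(m)}>x$ and $|n^T(W^{(m)}-x)^{-1}n-G_\tau(x)|\le\epsilon$.*

*Proof.* Statement (a) is known for the Wishart matrix $\Gamma^{(m)}=\sum_{k\le m}\gamma_k\gamma_k^T$, where the $\gamma_k$ have independent $N(0,1/d)$ entries. It is the large deviation principle for the lowest eigenvalue of the real Laguerre ensemble [17, 18].

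Write $\gamma_k=|\gamma_k|n_k$, with lengths independent of directions. Since $\max_k|\gamma_k|^2\le1+\delta$ whp,
$$(1-o(1))\Pr(\lambda_{\min}(W^{(m)})\le x)\le\Pr(\lambda_{\min}(\Gamma^{(m)})\le(1+\delta)x).$$
Among $m'=m+\lceil\delta d\rceil$ Gaussian vectors, at least $m$ have $|\gamma_k|^2\ge1-\delta$, except with probability $e^{-\eta d^2}$. Keeping the first $m$ of these gives
$$\Pr(\lambda_{\min}(\Gamma^{(m')})\le(1-\delta)x)\le\Pr(\lambda_{\min}(W^{(m)})\le x)+e^{-\eta d^2}.$$
Letting $\delta\to0$ proves (a).

For (b), part (a) gives $W^{(m)}\ge x+\delta$ for some $\delta>0$, except with exponentially small probability. The function $\phi(y)=1/\max(y-x,\delta)$ has bounded variation. By interlacing, changing one $n_k$ changes $d^{-1}\operatorname{tr}\phi(W^{(m)})$ by $O(1/d)$. Apply the bounded differences inequality to this trace, and then concentration on the sphere to $n^T\phi(W^{(m)})n$. ∎

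For a fixed unit vector $y$, the even moments of $\sqrt d\,n_k\cdot y$ are at most those of a standard Gaussian. Hence $\mathbb E\, e^{d(n_k\cdot y)^2/4}\le\sqrt2$, and for every $j$
$$\Pr\Big(\sum_{k\le j}(n_k\cdot y)^2\ge a\Big)\le2^{j/2}e^{-ad/4}.\tag{2.7}$$

### 2.2 Soft modes around a weakly supported sphere

Root the $Z$-regular tree at $o$, and write $n_v$ for the direction of the edge joining $v$ to its parent. Put $\mathcal I(\lambda)=I(\theta)$ if $\lambda=\Lambda(\theta)$ with $\theta\in(\theta_*,t)$, and $\mathcal I(\lambda)=0$ if $\lambda>a_-$.

**Proposition 2.** *Let $\lambda>0$, $\lambda\ne a_-$, and $\epsilon>0$. There is an $r$, independent of $d$, such that with probability at least $e^{-(\mathcal I(\lambda)+\epsilon)d}$ some $u$ supported within distance $r$ of $o$ satisfies $\langle u,Lu\rangle<\lambda\|u\|^2$.*

*Proof.* For $k\ge\lambda/x_-$ let
$$\Phi(k)=\Big(1+\int\frac{\mu_t(dy)}{ky-\lambda}\Big)^{-1}.$$
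This function is continuous and increasing, with values in $(0,1)$. A fixed point satisfies $k+G_t(\lambda/k)=1$. Writing $\lambda/k=x(\theta')$ and using (2.6), we get $k=w(\theta')$ and $\lambda=\Lambda(\theta')$. So there is no fixed point if $\lambda>a_-$. If $\lambda=\Lambda(\theta)$ with $\theta>\theta_*$, every fixed point has $\theta'\le\theta$, that is, $k\le\lambda/x(\theta)$.

Choose $x$ slightly below $x_-$ in the first case and slightly below $x(\theta)$ in the second, so that $J(x)<\mathcal I(\lambda)+\epsilon$. Iterate $\Phi$ from $1$ as long as the iterate exceeds $\lambda/x_-$. The iterates decrease, so they either stop or converge to a fixed point. In either case one of them is smaller than $\lambda/x$. By continuity there are positive numbers $k_0=1,k_1,\dots,k_r$ with
$$k_jx_->\lambda\quad\text{and}\quad k_{j+1}>\Phi(k_j)\quad(j<r),\qquad k_rx<\lambda .$$

For $v$ at depth $r-j$, $0\le j<r$, let $M_v=k_j\sum_{v'}n_{v'}n_{v'}^T-\lambda$, the sum running over the children of $v$. By Lemma 1(b), with probability at least $1-e^{-\eta d}$,
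$$M_v>0,\qquad(1+n_v^TM_v^{-1}n_v)^{-1}\le k_{j+1}.\tag{2.8}$$
By rotation invariance this event is independent of $n_v$, and hence of the directions at $o$. There are at most $Z^{r+1}$ such vertices. So with probability $e^{-J(x)d+o(d)}$ we have $\lambda_{\min}(W_o)\le x$ and (2.8) at all of them.

On this event let $u_o$ be a unit lowest eigenvector of $W_o$, and proceed outwards to depth $r$. Given $a_v=n_v\cdot u_{\text{parent}(v)}$, let $u_v$ attain
$$\min_y\big\{(a_v-n_v\cdot y)^2+y^TM_vy\big\}=\frac{a_v^2}{1+n_v^TM_v^{-1}n_v}.$$
Set $u=0$ beyond depth $r$.

An edge ending at a vertex $v$ of depth $r+1$ contributes $k_0a_v^2$ to $\langle u,(L-\lambda)u\rangle$. By induction on $j$, the subtree of a vertex $v$ at depth $r-j$, together with its parent edge, contributes at most $k_{j+1}a_v^2$. The total is at most $k_r\,u_o^TW_ou_o-\lambda<0$. ∎

In the finite graph, the expected fraction of vertices whose ball of radius $r+1$ is not a tree is $O(Z^{2r+4}/N)$. A greedy choice therefore gives whp at least $N/(2Z^{2r+3})$ disjoint tree balls of this radius. Given the graph, the events of Proposition 2 in these balls are independent. The resulting vectors have disjoint supports, and no edge meets two of the supports.

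Let $\mathcal N(\lambda)$ be the number of eigenvalues of $L$ that are at most $\lambda$. The min-max principle and Chebyshev's inequality give
$$\mathcal N(\lambda)\ge Ne^{-(\mathcal I(\lambda)+2\epsilon)d}\quad\text{whp}.\tag{2.9}$$
This holds in the joint limit if $\alpha>\mathcal I(\lambda)+2\epsilon$. It also holds for $N\to\infty$ at fixed large $d$, so that
$$\rho_d([0,\lambda])\ge e^{-(\mathcal I(\lambda)+2\epsilon)d}.\tag{2.10}$$

### 2.3 The upper bound on the tree

We now show that no other fluctuation produces soft modes at a smaller exponential cost. For use in Theorem 3 we include a potential on $B$.

Fix $\theta\in(\theta_*,t)$ and $\xi,b\in(0,x_-)$. Let $V$ be multiplication by $V_i=1_{\{i\in B\}}$, and set
$$s=w(\theta)\big(x(\theta)-\xi\big),\qquad L_s=L+sV,\qquad \kappa=\min\Big\{J(\xi),\ I(\theta)+\tfrac14\big(b-x(\theta)\big)_+\Big\}.\tag{2.11}$$
The choice $\xi=x(\theta)$ gives $L_s=L$ and $\kappa=I(\theta)$. Let $\rho_d^s$ be the mean spectral distribution on the tree, so that $\int h\,d\rho^s_d=d^{-1}\mathbb E\operatorname{tr}h(L_s)_{oo}$.

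**Proposition 3.** *For every $\lambda_1<\Lambda(\theta)$ one has $\rho_d^s((-\infty,\lambda_1])\le e^{-\kappa d+o(d)}$.*

*Proof.* Write $w=w(\theta)\in(0,1)$ and $g=(1-w)/w$. Fix $\lambda>0$ with $\lambda_1<\lambda<\Lambda(\theta)$, and fix $\epsilon>0$. By (2.6), $G_t(\lambda/w)<1-w$. Take $\tau<t$ so close to $t$ that
$$\max(\xi,x(\theta))<x_-(\tau),\qquad G_\tau(\lambda/w)/w<g.$$
Put $m=\lfloor\tau d\rfloor$ and $\ell=\lceil d^{3/4}\rceil$.

*Step 1: a criterion for positivity on a ball.* We classify the vertices in the ball of radius $2\ell$ about $o$, working inwards. The vertices at depth $2\ell+1$ are declared *firm*. If $v$ has at least $m$ firm children, select the first $m$ in a fixed order and put
$$M_v=w\sum_{v'\text{ selected}}n_{v'}n_{v'}^T+sV_v-\lambda .$$
Call $v$ *sound* if it has at least $m$ firm children and $M_v>0$. Call $v\ne o$ *firm* if it is sound and $n_v^TM_v^{-1}n_v\le g$.

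Suppose all vertices of the ball are sound, and let $u$ be supported in the ball. On each edge from a vertex to a selected child use $(a-a')^2\ge wa^2-a'^2/g$, where $a$ is the parent's displacement along the edge and $a'$ the child's. Drop all other edges. This gives
$$\langle u,(L_s-\lambda)u\rangle\ge\sum_v\Big[u_v^TM_vu_v-1_{\{v\text{ selected}\}}\frac{(n_v\cdot u_v)^2}{g}\Big]\ge0 .\tag{2.12}$$
The last step holds because selected vertices are firm and $(n_v\cdot u_v)^2\le(n_v^TM_v^{-1}n_v)(u_v^TM_vu_v)$.

*Step 2: the probability of failure.* Firmness of $v'$ depends only on $n_{v'}$ and the directions below $v'$. It is invariant under a common rotation of these vectors, so it is independent of $n_{v'}$. Consequently, given which children of $v$ are firm, the $Z$ directions at $v$ are still independent and uniform.

Choose a constant $p>0$ so small that $2^Zp^{Z-m}\le e^{-\kappa d}$. We claim that each $v\neq o$ fails to be firm with probability at most $p$. Assume this for the children of $v$, which are independent. Then $v$ has fewer than $m$ firm children with probability at most $2^Zp^{Z-m}$. Given at least $m$ firm children, Lemma 1 shows that $V_v=0$, $M_v>0$ and $n_v^TM_v^{-1}n_v\le g$ with probability $1-o(1)$, uniformly in the depth. The claim follows by induction.

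Suppose now that $v$ has at least $m$ firm children but is not sound. Let $W^{(m)}$ be the sum over its selected children.

- If $V_v=1$, then $\lambda_{\min}(W^{(m)})\le(\lambda-s)/w<\xi$.
- If $V_v=0$, then $\lambda_{\min}(W^{(m)})<x(\theta)$ while $W_v>b$. The other $Z-m$ directions at $v$ then satisfy $\sum(n\cdot y)^2\ge(b-x(\theta))_+$, where $y$ is a unit lowest eigenvector of $W^{(m)}$. These directions are independent of $W^{(m)}$.

By Lemma 1(a) and (2.7), the two cases have total probability at most
$$e^{-J_\tau(\xi)d+o(d)}+2^{(Z-m)/2}\,e^{-[J_\tau(x(\theta))+(b-x(\theta))_+/4]d+o(d)}\le e^{-(\kappa-\epsilon)d},$$
if $\tau$ was taken close enough to $t$.

Let $U$ be the set of vertices $v$ such that $L_s\ge\lambda$ fails on the vectors supported within distance $2\ell$ of $v$. A ball of this radius has at most $Z^{2\ell+1}=e^{o(d)}$ vertices. By (2.12),
$$\Pr(o\in U)\le e^{-(\kappa-\epsilon)d+o(d)}.\tag{2.13}$$

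*Step 3: from balls to the spectral distribution.* Let $u\in\ell^2$ vanish on $U$. For a residue $j$ modulo $\ell$, cut all edges whose parent vertex has depth congruent to $j$. The resulting pieces have diameter less than $2\ell$. A piece on which $u\ne0$ contains a vertex outside $U$, so $L_s\ge\lambda$ on the vectors supported in that piece.

The cross terms on the cut edges, summed over all $j$, are at most $2\sum_{\{v,v'\}}|u_v||u_{v'}|\le2\sqrt Z\|u\|^2$ in absolute value. Here we used that the adjacency operator of the tree has norm $2\sqrt{Z-1}$. Averaging over $j$ gives
$$\langle u,L_su\rangle\ge(\lambda-2\sqrt Z/\ell)\|u\|^2\ge(\lambda_1+\eta)\|u\|^2 .$$

Let $\Pi$ be the spectral projection of $L_s$ on $(-\infty,\lambda_1]$, and let $u$ be a unit vector in its range. Apply the last inequality to $u-1_Uu$ and use $\|L_s-\lambda_1\|\le3Z$:
$$0\ge\langle u,(L_s-\lambda_1)u\rangle\ge\eta\,(1-\|1_Uu\|^2)-6Z\|1_Uu\| .$$
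Thus $\|1_Uu\|\ge\eta/(\eta+6Z)$, and so $\Pi\le CZ^2\,\Pi1_U\Pi$.

The law of $(L_s,U)$ is invariant under the automorphisms of the tree. Using one that exchanges $o$ and $v$,
$$\mathbb E\operatorname{tr}(\Pi1_U\Pi)_{oo}=\sum_v\mathbb E\big[1_{\{v\in U\}}\|\Pi_{ov}\|_{\rm HS}^2\big]=\mathbb E\big[1_{\{o\in U\}}\operatorname{tr}\Pi_{oo}\big]\le d\Pr(o\in U).$$
Therefore $\rho_d^s((-\infty,\lambda_1])\le CZ^2\Pr(o\in U)$. Use (2.13) and let $\epsilon\to0$. ∎

### 2.4 From small systems to exponentially large ones

Proposition 3 does not exclude eigenvalues created by the cycles of the finite graph, of which the translations are an example. We first show that there are no others when $N$ is polynomial in $d$.

We use Theorem 2.1 of [14]. Let $X=X_0+\sum_k\zeta_kX_k$ be a symmetric $D\times D$ matrix, with independent standard Gaussians $\zeta_k$. Let $X_{\rm free}$ be obtained by replacing the $\zeta_k$ with a free semicircular family. Put $\sigma^2=\|\sum_{k\ge1}X_k^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $X$. Then for $y\ge0$, with probability at least $1-e^{-y^2}$, every eigenvalue of $X$ is within
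$$C\big(\sqrt{v\sigma}\,(\log D)^{3/4}+vy\big)\tag{2.14}$$
of the spectrum of $X_{\rm free}$, with $C$ universal.

**Lemma 4.** *Let $N=N_0:=2d^{100}$ and $\lambda<a_-$. With probability at least $1-2e^{-\sqrt d}$, $B$ is empty and $L>\lambda$ on $\mathcal T^\perp$.*

*Proof.* Fix a small $\epsilon>0$ and write $n_e=\gamma_e/|\gamma_e|$, with Gaussian $\gamma_e$ as in Lemma 1. Except with probability $e^{-\eta d}$, $B$ is empty and $\max_e|\gamma_e|^2\le1+\epsilon$.

On the complement of the constants, each matching has norm $1$ and mean $-1/(N-1)$. The matrix Hoeffding inequality [19] gives $\|(Z-A)/d-t\|\le\epsilon$ there, except with probability $e^{-\eta d}$. Fix a graph with this property.

Orient the edges and define $S$ on $\mathcal T^\perp$ by $(Su)_e=\gamma_e\cdot(u_i-u_j)$. Then $L\ge S^TS/\max_e|\gamma_e|^2$. In the expansion $S=\sum_k\zeta_kS_k$ over the coordinates of the $\gamma_e$, the $S_k$ are orthogonal, with squared Hilbert-Schmidt norm $2/d$. Moreover
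$$\sum_kS_k^TS_k=(Z-A)/d,\qquad\sum_kS_kS_k^T=2 .$$

Represent the semicircular variables as $\mathsf a_k+\mathsf a_k^*$, where $\mathsf a_k^*\mathsf a_l=\delta_{kl}$. The operator $\sum S_k\otimes\mathsf a_k$ multiplies every norm by at least $\sqrt{t-\epsilon}$, and $\sum S_k\otimes\mathsf a_k^*$ has norm $\sqrt2$. This gives the standard bound (see also [20])
$$S_{\rm free}^*S_{\rm free}\ge a:=(\sqrt{t-\epsilon}-\sqrt2)^2 .$$

Take $X=\begin{pmatrix}0&S^T\\ S&-1\end{pmatrix}$. By the Schur complement formula, $z>-1$ is in the spectrum of $X$ exactly when $z(1+z)$ is in that of $S^TS$. The same holds for the free operators. Hence $X_{\rm free}$ has no spectrum in $(-1,z_a)$, where $z_a>0$ solves $z_a(1+z_a)=a$.

Here $\sigma=O(1)$, $v^2=4/d$ and $\log D=O(\log d)$. With $y=d^{1/4}$, the distance (2.14) tends to zero. So $S^TS\ge a-o(1)$ with probability at least $1-e^{-\sqrt d}$. It remains to take $\epsilon$ small. ∎

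The next lemma shows that an expected trace is almost an affine function of $N$. Its proof follows the polynomial method of [15]. Note that the spectrum of $L_s$ lies in $[-Z,3Z]$ for every $N$.

**Lemma 5.** *Let $h$ be a real polynomial of degree at most $q$, $q\geq1$, with $|h|\le1$ on $[-Z,3Z]$. Put $\nu=qZ$. There is a number $\beta$, independent of $N$, such that for all even $N\ge N_1:=4\nu^4$*
$$\Big|\mathbb E\operatorname{Tr}h(L_s)-Nd\int h\,d\rho_d^s-\beta\Big|\le\frac{Cd\,\nu^{16}}N,$$
*with $C$ universal.*

*Proof.* Let $\psi(1/N)=(Nd)^{-1}\mathbb E\operatorname{Tr}h(L_s)=d^{-1}\mathbb E\operatorname{tr}h(L_s)_{11}$. Expand each power of $L_s$ in words whose letters either stay at a vertex or move along one of the $Z$ matchings.

Follow a word from vertex $1$, and record all $Z$ edges at each vertex from which a step is taken. The record is a connected rooted graph, with edges coloured by the matchings. Let it have $e_a$ edges of colour $a$, $e=\sum_a e_a\le\nu$ edges in all, and $v\le e+1$ vertices. The average over the directions, including the factors $V_i$, depends only on the word and the isomorphism type of the record.

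A given type occurs exactly when it embeds in the graph with root $1$, and the embedding is then unique. With $z=1/N$, its probability is therefore
$$\frac{(N-1)\cdots(N-v+1)}{\prod_a\prod_{j=1}^{e_a}(N-2j+1)}=z^{e-v+1}\,\frac{\prod_{j=1}^{v-1}(1-jz)}{\prod_a\prod_{j=1}^{e_a}(1-(2j-1)z)} .$$
It follows that $\psi=P/Q$, where $Q(z)=\prod_{j=1}^\nu(1-(2j-1)z)^\nu$ and $P$ is a polynomial of degree at most $\nu^2$. Only trees contribute at $z=0$, so $\psi(0)=\int h\,d\rho_d^s$.

On $[0,1/N_1]$ we have $1\ge Q\ge1-\nu^3z\ge3/4$. Markov's inequality for polynomials $F$ of degree at most $\nu^2$ on this interval reads $\|F'\|_\infty\le\frac12N_1^2\|F\|_\infty$.

For even $N\ge N_1$ we have $|P(1/N)|\le1$, and every point of the interval is within $N_1^{-2}$ of such a point $1/N$. Hence $\|P\|_\infty\le1+\frac12\|P\|_\infty$, that is, $\|P\|_\infty\le2$. Applying Markov's inequality twice to $P$ and to $Q$ gives $|\psi''|\le CN_1^4$. Taylor's formula proves the lemma, with $\beta=d\,\psi'(0)$. ∎

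**Proposition 6.** *With the notation (2.11), suppose $|s|<\lambda<\Lambda(\theta)$. Let $\mathcal N_s(\lambda)$ be the number of eigenvalues of $L_s$ that are at most $\lambda$. Then $\mathcal N_s(\lambda)\ge d$, and in the joint limit*
$$\mathbb E[\mathcal N_s(\lambda)-d]\le e^{(\alpha-\kappa)d+o(d)}+o(1).\tag{2.15}$$

*Proof.* The first statement follows by testing $L_s$ on $\mathcal T$.

Choose $\lambda_1\in(\lambda,\Lambda(\theta))$ and put $\pi(y)=(y+Z)/4Z$. Let $h(y)$ be the probability that a binomial variable with $q=d^5$ trials and success probability $\pi(y)$ is at most $q\,\pi\big(\frac{\lambda+\lambda_1}2\big)$. This is a polynomial of degree at most $q$, with values in $[0,1]$ on $[-Z,3Z]$. By Hoeffding's inequality,
$$h\ge1-e^{-d^2}\ \text{ on }[-Z,\lambda],\qquad h\le e^{-d^2}\ \text{ on }[\lambda_1,3Z].$$

At size $N_0$, Lemma 4 applied with $\lambda_1$ gives
$$\mathbb E\operatorname{Tr}h(L_s)\le d+N_0d\,(e^{-d^2}+2e^{-\sqrt d})=d+o(1).$$
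Since $\nu=O(d^6)$, Lemma 5 applies at this size, with error $O(d^{-3})$. As $\int h\,d\rho_d^s\ge0$, we obtain $\beta\le d+o(1)$.

Now apply Lemma 5 at size $N$, with the same $\beta$:
$$\mathbb E\,\mathcal N_s(\lambda)\le\mathbb E\operatorname{Tr}h(L_s)+Nd\,e^{-d^2}\le d+Nd\,\rho_d^s((-\infty,\lambda_1])+o(1).$$
Proposition 3 completes the proof. ∎

### 2.5 Compressed spheres and stretched springs

By Friedman's theorem [21], for fixed $k\ge3$ the sum of $k$ independent random perfect matchings has whp norm at most $2\sqrt{k-1}+o(1)$ on the complement of the constants, as $N\to\infty$. Splitting the $Z$ matchings into groups of $k$ gives $\mathbb E\|A|_{\mathcal T^\perp}\|\le3Z/\sqrt k+k$ for large $N$. Since $k$ is arbitrary, this norm is $o(Z)$ in probability.

Put $\tilde H=H/(1-c/d)=L+\frac c{d-c}(Z-A)$. Then
$$\big\|(\tilde H-L-ct)|_{\mathcal T^\perp}\big\|\to0\quad\text{in probability}.\tag{2.16}$$
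This holds in the joint limit, and also when $N\to\infty$ before $d\to\infty$.

*Proof of Theorem 1.* For every $\epsilon>0$ and large $d$, Friedman's theorem with $k=Z$ and Weyl's inequality give
$$\rho_d([0,tR^2-\epsilon])\le f_d(R)\le\rho_d([0,tR^2+\epsilon]).$$
By (2.10) and Proposition 3 with $s=0$, we have $d^{-1}\log\rho_d([0,\lambda])\to-\mathcal I(\lambda)$ for $0<\lambda<a_-$. The function $\mathcal I$ is continuous on this interval, so we may let $\epsilon\to0$. ∎

*Proof of Theorem 2.* Suppose $0<\lambda<\Lambda(\theta_\alpha)$. Choose $\theta>\theta_\alpha$ with $\lambda<\Lambda(\theta)$. Then $I(\theta)>\alpha$, and (2.15) with $s=0$ shows that whp $\mathcal N(\lambda)=d$.

Suppose instead $\lambda>\Lambda(\theta_\alpha)$ and $\lambda\ne a_-$. Then $\mathcal I(\lambda)<\alpha$, and (2.9) shows that whp $\mathcal N(\lambda)>d$. Thus $E(L)\to\Lambda(\theta_\alpha)$, and (2.16) gives the limit of $E(H)$.

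For $\Lambda(\theta_\alpha)<\lambda<a_-$, the bounds (2.9) and (2.15) give $d^{-1}\log(\mathcal N(\lambda)-d)\to\alpha-\mathcal I(\lambda)$ in probability. Taking $\lambda=tR^2\pm\epsilon$, using (2.16) and letting $\epsilon\to0$ gives the number of negative eigenvalues. ∎

Formula (2.3) gives $\alpha_*(2.1)\simeq0.822$ and $\alpha_*(3)\simeq0.212$. For $t=3$ and $\alpha\simeq0.922$ one has $\theta_\alpha=2.8$. The critical compression is then $R_c\simeq0.138$, against $R_0\simeq0.184$. Near the isostatic point
$$\alpha_*(t)=\frac12\log\frac1{t-2}-\frac12+o(1),\qquad t\downarrow2 .$$
So for each fixed $\alpha$ the threshold (1.1) is exact when $t$ is close enough to $2$.

For stretched springs, $c=R^2$, Theorem 2 says that the lowest frequency tends to $\sqrt{\Lambda(\theta_\alpha)+tR^2}$. It lies below the band of [7] exactly when $\alpha>\alpha_*$.

### 2.6 The lowest mode

We prove Theorem 3 by a Feynman-Hellmann argument in the parameter $s$.

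By Lemma 1(a), $\mathbb E|B|=Ne^{-J(b)d+o(d)}$. This gives the bound on $|B|$, and shows that $|B|/N\to0$ in probability. Write $\Lambda_\alpha=\Lambda(\theta_\alpha)$. By (2.16) and Theorem 2, $\|(L-\Lambda_\alpha)u\|\to0$ in probability.

Take $\theta\in(\theta_*,t)$ close to $\theta_\alpha$ but different from it. Then take $\xi<x(\theta_\alpha)$ so close to $x(\theta_\alpha)$ that $s$ in (2.11) is small and has the sign of $\theta_\alpha-\theta$. We check that $\kappa>\alpha$.

- In every case $J(\xi)>I(\theta_\alpha)\ge\alpha$.
- If $\theta>\theta_\alpha$, then also $I(\theta)>\alpha$.
- If $\theta<\theta_\alpha$, then necessarily $\alpha>\alpha_*$. In this case $I(\theta_\alpha)=\alpha>J(b)$, so $b>x(\theta_\alpha)$. Hence $I(\theta)+\frac14(b-x(\theta))_+>\alpha$ for $\theta$ close to $\theta_\alpha$.

By Proposition 6, whp the $(d+1)$-st lowest eigenvalue of $L_s$ is at least $\Lambda(\theta)-o(1)$.

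A unit vector $y\in\mathcal T$ has $Ly=0$ and $\|Vy\|^2=|B|/N$. Testing $L_s$ on $\mathcal T\oplus\mathbb Ru$ therefore bounds the same eigenvalue above by $\Lambda_\alpha+s\|Vu\|^2+o(1)$. Thus whp
$$s\,\|Vu\|^2\ge\Lambda(\theta)-\Lambda_\alpha-o(1).$$

Divide by $s$. This gives an upper bound on $\|Vu\|^2$ when $\theta>\theta_\alpha$, and a lower bound when $\theta<\theta_\alpha$. Let $\xi\to x(\theta_\alpha)$ and then $\theta\to\theta_\alpha$. Both bounds tend to
$$\frac{\Lambda'(\theta_\alpha)}{w(\theta_\alpha)\,x'(\theta_\alpha)},$$
which is the right side of (2.5). For $\alpha\le\alpha_*$ this value is zero, and the upper bound suffices.

Finally let $\alpha>\alpha_*$. Fix $\theta<\theta_\alpha$ and $\xi$ as above, with $0<s<\Lambda_\alpha/2$. The lowest $d$ eigenvalues of $L_s$ lie in $[0,s]$, and whp the others exceed $\frac12(\Lambda(\theta)+\Lambda_\alpha)>\Lambda_\alpha$.

By (2.7) and a $\frac14$-net of the sphere, $\Pr(\|W_i\|>K)\le9^d2^{Z/2}e^{-Kd/8}$. So for a large constant $K$, whp $\|L\|\le2\max_i\|W_i\|\le2K$. The spectrum of $T=L_s-\Lambda_\alpha$ then lies in a fixed compact set not containing $0$.

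Choose a polynomial $F$ with $|1-yF(y)|\le\epsilon/2$ on this set, and let $r$ be its degree. Since $\|Tu-sVu\|\to0$,
$$\|u-sF(T)Vu\|\le\epsilon/2+o(1).$$
The vector $F(T)Vu$ is supported within distance $r$ of $B$. This proves Theorem 3. ∎

## 3 Conclusion

For the block matrix model on regular graphs with $t>2$, the fraction of negative modes at compression $0<R<R_0$ is $e^{-I(\theta_R)d+o(d)}$. The exponent is the cost of one sphere being weakly supported in one direction, while its neighbours respond with the typical effective stiffness $w(\theta_R)$.

Such a defect must have a finite strength to pull a mode out of the band, which is why the rate jumps at $R_0$. On graphs made of random matchings, the Marchenko-Pastur threshold is therefore exact for $N=e^{\alpha d+o(d)}$ with $0<\alpha\le\alpha_*$. For every larger $\alpha$ it is replaced by (2.4), and the first instability concentrates around the rarest defects.

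We have not proved that this mode is centred on a single sphere. The results also do not cover the graphs with an Erdős-Rényi component used in the simulations of [7]. There the degrees fluctuate on the same exponential scale, and it would be interesting to compute the corresponding rate.
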